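# The Price of Weight Collapse in Reference-Weighted Trajectory Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-Weighted Trajectory Balance (RWTB) trains a Boltzmann sampler by importance-weighted regression of the log-density. Its finite-sample guarantee needs about $\exp(D_2)$ samples, where $D_2$ is the Rényi divergence of the target from the reference. Yet it is reported to work when the weights have collapsed onto a few points. We determine what this collapse costs for Gaussian samplers in $d$ dimensions. With $O(d^2)$ reference samples, the regression implicitly clips its own weights, and its error obeys an exact asymptotic formula. For a well-conditioned, weakly anharmonic basin, weighting multiplies the error by a factor of order $\sqrt{D_2}$, with matching upper and lower bounds. This holds up to $D_2\asymp d$, where the effective sample size can tend to one. The proof allows the weights to depend on both the features and the response and to span exponentially many orders of magnitude.

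## 1 Introduction

Many neural samplers for a Boltzmann distribution $\pi\propto e^{-\beta E}$ use importance weights to correct an approximate proposal [2]. Tian et al. [1] place these weights inside the Trajectory Balance loss [3]. They draw points from a reference distribution and minimize the weighted mean square of the log-density residual. The resulting objective is the RWTB loss.

Their theory and their experiments concern different regimes. Theorem 3.3 of [1] controls the empirical loss once the sample size $N$ exceeds $\exp(D_2)$. For a quadratic basin whose precision in reference coordinates is $A$, their Theorem A.7 gives a polynomial $N$ under the conditions $A\succ I/2$ and $\|A-I\|_F^2=O(\log d)$. A one percent error in every vibrational frequency violates the second condition as $d$ grows. Their Table 12, however, reports effective sample sizes (ESS) between 3 and 64. On LJ-55, direct reweighting has energy error 195.8, while RWTB training reaches 6.25.

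We therefore ask: **how accurate is the minimizer of the empirical RWTB loss after the weights have collapsed?** We answer this for the Gaussian samplers and anharmonic targets that Appendices A.4 and A.5 of [1] treat separately. Let $p\asymp d^2$ be the number of parameters and $\sigma$ the standard deviation of the log-weight.

Our contributions are the following. (1) For $N$ proportional to $p$, we show that the regression softly clips the weights so that they sum to $p$, and we derive its exact asymptotic error. (2) We show that weighting inflates the squared error by at most $O(1+\sigma)$ whenever $\sigma=O(\sqrt d)$, and that this is attained in quadratic basins, where $\sigma\asymp\sqrt{D_2}$. For these samplers, the admissible mismatch $\|A-I\|_F^2$ rises from $O(\log d)$ to $O(d)$, and the condition $A\succ I/2$ disappears. (3) We give a non-asymptotic polynomial bound that holds for all weights.

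## 2 Related Work

Importance weights collapse in high dimension [4], and importance sampling generally needs a sample size exponential in the KL divergence [5]. Bounds for importance-weighted learning involve the second moment $\exp(D_2)$ [1, 6], even when the weights are truncated [7]. The soft clipping that appears below was proposed as a deliberate modification by Yamada et al. [8]. We show that least squares performs it automatically.

Weights are unnecessary for well-specified models [9] and can lose their effect on interpolating models [10]; see [11] for a sharp analysis in overparameterized classification. Polynomial regression can also transfer between distributions with unbounded density ratios [12]. Regression on log-densities is established in variational inference [13, 14] and in Boltzmann generators [15]. We study a misspecified, underparameterized regression, in which the weights change the order of the error.

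The closest result is due to El Karoui and Purdom [16]. They computed the variance of the weighted bootstrap for Gaussian designs, with well-behaved weights drawn independently of the data. The fixed point $\tau$ and the denominator $v$ below already occur in their formula. Du and Patil [17] treat general features, assuming that the weights are bounded and asymptotically free of the features. Unweighted regression on polynomial features is covered by [18]. None of these results applies to RWTB, where the weight is the exponential of the response, typical weight ratios reach $e^{\Theta(\sqrt d)}$, and $v\to0$.

Our proof combines leave-one-out analysis [19], a leave-two-out variance bound [20], and a continuity argument of the kind used for local laws of random matrices [21]. The boundedness of weighted pseudoinverses over all weights for a fixed design, which is related to Proposition 3.5, is classical [22].

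## 3 Methodology

Section 3.1 writes RWTB as a regression, and Section 3.2 defines the clipped weights. Section 3.3 gives the general error formula, which Section 3.4 applies to anharmonic basins. All proofs are in Appendix A.

### 3.1 Problem Setting

We work in reference coordinates, so the reference is $\gamma=\mathcal N(0,I_d)$. The symbols $\mathbb E$ and $\|\cdot\|_m$, applied to functions of $z$, refer to $\gamma$, and $\|\cdot\|=\|\cdot\|_2$. For a reference map $R$ with Jacobian $J$, the weight and log-weight are

$$\omega(z)=e^{-\beta E(R(z))}J(z)/\gamma(z),\qquad y=\log\omega .$$

Take a Gaussian sampler $q$ with learned mean and covariance, and a learned normalizer $Z$. Then $f=\log(Zq/\gamma)$ belongs to the space $\mathcal P_2$ of polynomials of degree at most two, which has dimension $p=(d+1)(d+2)/2$. The Trajectory Balance residual is $f-y$. Given independent $z_1,\dots,z_N\sim\gamma$ and a measurable weight $w>0$, define

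$$\hat f=\arg\min_{f\in\mathcal P_2}\sum_{i=1}^N w(z_i)\big(f(z_i)-y(z_i)\big)^2. \tag{1}$$

The empirical RWTB loss is the case $w=\omega$, since self-normalization does not move the minimizer. Whenever $\gamma e^{\hat f}$ is integrable, the trained sampler is $\hat q\propto\gamma e^{\hat f}$. In the labeled basin model of [1], the loss splits into one such problem per basin, so we consider a single basin.

Write $y=Q+U$, where $Q$ is the orthogonal projection of $y$ onto $\mathcal P_2$, and set

$$\zeta=\|U\|>0,\qquad \sigma^2=\operatorname{Var}_\gamma(y).$$

Thus $\zeta$ measures the anharmonicity that the sampler cannot represent, and $\sigma$ measures the spread of the weights.

**Assumption 3.1.** As $d\to\infty$, $p/N\to a\in(0,1)$. For every $m$ there is a constant $C_m$, independent of $d$, such that $\|U\|_m\le C_m\zeta$.

The moment condition holds when $y$ is a polynomial of bounded degree, as for the quartic expansion in [1]. Constants below may depend on $a$ and on the constants in the hypotheses, but not on $d$.

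### 3.2 Implicitly Clipped Weights

Let $\tau>0$ be the unique number for which

$$h=\frac{\tau w}{1+\tau w}\quad\text{satisfies}\quad \mathbb E h=\frac pN. \tag{2}$$

Define

$$v=\mathbb E[h(1-h)],\qquad f_h=\arg\min_{f\in\mathcal P_2}\mathbb E[h(f-y)^2],\qquad \xi=y-f_h. \tag{3}$$

Samples with $h\approx1$ are essentially interpolated, so a further increase in their weight has no effect. Samples with $h\approx0$ are ignored. Only the roughly $Nv$ samples in between are available to average out the anharmonicity.

### 3.3 Theoretical Analysis

Let $\ell_i$ be the leverage of sample $i$ in (1), that is, the derivative of $\hat f(z_i)$ in the $i$-th response with the weights held fixed.

**Theorem 3.2 (Exact error).** *Let Assumption 3.1 hold, and let $w>0$ be any weight with $v\ge c\,d^{-1/2}$. Then $\|f_h-Q\|\le C\zeta$ and*

$$\|\hat f-f_h\|^2=\frac{\mathbb E[h^2\xi^2]+o_{\mathbb P}(\zeta^2)}{v}. \tag{4}$$

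*Moreover:*

*i) $\langle\hat f-f_h,g\rangle^2=o_{\mathbb P}(\zeta^2/v)$ for every deterministic $g\in\mathcal P_2$ with $\|g\|=1$;*

*ii) $\max_i|\ell_i/h(z_i)-1|\to0$ and $(Nv)^{-1}\sum_i\ell_i(1-\ell_i)\to1$ in probability.*

No moment of $w$ is assumed finite, and no independence between weight, features and residual is required. The empirical solution is centered at the fit under the measure proportional to $h\gamma$, whose density relative to the reference is at most $N/p$. Part ii) shows that the factor $1/v$ can be estimated from the training samples alone.

### 3.4 Anharmonic Basins

We now take the RWTB weights $w=\omega$.

**Theorem 3.3 (Upper bound).** *Let $p/N\to a\in(0,1)$, and let $y$ be a polynomial of bounded degree with $\sigma=O(\sqrt d)$. With probability tending to one,*

$$\|\hat f-Q\|^2\le C(1+\sigma)\,\zeta^2. \tag{5}$$

For the matching lower bound, write $Q(z)=\mathrm{const}+b^\top z-\tfrac12z^\top(A-I)z$. When $A\succ0$, let $q_0\propto\gamma e^{Q}$ be the Gaussian with precision $A$. Let $\varphi$ be the standard normal density and $u_a$ its upper $a$-quantile.

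**Theorem 3.4 (Square-root law).** *Let $p/N\to a\in(0,1)$, and let $y$ be a polynomial of bounded degree. Suppose that $cI\preceq A\preceq CI$, $|b|\le C$, $\sigma\to\infty$ and $\sigma\zeta^2\to0$. Then*

$$\|\hat f-Q\|^2=(1+o_{\mathbb P}(1))\,\frac{\sigma\,\mathbb E[h^2\xi^2]}{\varphi(u_a)}. \tag{6}$$

*With probability tending to one, $\hat q$ is a proper Gaussian and*

$$\mathrm{KL}(q_0\|\hat q)\asymp H^2(q_0,\hat q)\asymp\sigma\zeta^2, \tag{7}$$

*where $H$ is the Hellinger distance. For the unweighted fit $w\equiv1$, both quantities are of order $\zeta^2$.*

To express this through the Rényi divergence, take $b=0$ and let $1+\mu_j$ be the eigenvalues of $A$. Proposition A.4 of [1] gives

$$D_2(q_0\|\gamma)=\frac12\sum_j\log\Big(1+\frac{\mu_j^2}{1+2\mu_j}\Big),\qquad\text{while}\qquad \sigma^2=\frac12\sum_j\mu_j^2+\zeta^2 .$$

Hence $\sigma\asymp\sqrt{D_2}$ when $A\succeq(\tfrac12+c)I$. If $A$ has an eigenvalue at most $1/2$, then $D_2=\infty$, and Theorem 3.4 still applies.

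Outside these regimes, a crude bound shows that the cost is never exponential.

**Proposition 3.5 (Arbitrary weights).** *For every $y\in L^2(\gamma)$, every weight $w>0$, every $N>p$ and every $\eta\in(0,1)$, we have $\|\hat f-Q\|\le C(N/\eta)^{11}\zeta$ with probability at least $1-4\eta$. The constant $C$ is universal.*

## 4 A Solvable Example

Consider $d$ quartic oscillators with $R=\mathrm{Id}$ and

$$\beta E(z)=\frac\kappa2|z|^2+g\sum_{j=1}^dz_j^4,\qquad \kappa>1\text{ fixed},\qquad 0<g=o(d^{-3/4}).$$

In terms of Hermite polynomials, $U=-g\sum_j\mathrm{He}_4(z_j)$ and $A=(\kappa+12g)I$. Thus $\zeta^2=24g^2d$ and $\sigma\sim(\kappa-1)\sqrt{d/2}$, and Theorem 3.4 applies.

**The weights collapse completely.** Additivity gives $D_2(\pi\|\gamma)\asymp d$. Since $\max_i|U(z_i)|\to0$ in probability, the largest weights are governed by the smallest values of $|z_i|^2$. By Cramér's moderate deviation theorem, these standardized values have the same limiting point process as Gaussian minima. The two largest log-weights therefore differ by order $\sqrt{d/\log d}\gg\log N$, so the ESS tends to one.

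**The error has an explicit constant.** The pair $((Q-\mathbb EQ)/\sigma,\,U/\zeta)$ converges, with all moments, to two independent standard normals. By symmetry, the projection of $hU$ onto $\mathcal P_2$ lies in the span of $1$ and $Q$, so its norm is $o(\zeta)$. By (9) below, $\|\xi-U\|=o(\zeta)$, and hence $\mathbb E[h^2\xi^2]\sim a\zeta^2$. In probability,

$$\frac{\|\hat f-Q\|^2}{\zeta^2}\sim
\begin{cases}
\sigma\,a/\varphi(u_a)&\text{for RWTB},\\
a/(1-a)&\text{without weights}.
\end{cases} \tag{8}$$

At $N=2p$, the two values are $\sigma\sqrt{\pi/2}$ and $1$. For small $a$, we have $a/\varphi(u_a)\sim(2\log(1/a))^{-1/2}$. Enlarging the sample by a constant factor therefore helps RWTB very little.

**The sampler is still consistent.** Each coordinate of $\pi$ is within Hellinger distance $O(g)$ of the corresponding coordinate of $q_0$. Hence $H^2(\pi,q_0)=O(\zeta^2)$. The triangle inequality and (7) give

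$$H^2(\pi,\hat q)\asymp\zeta^2\sqrt{D_2(\pi\|\gamma)}\to0,$$

although a single sample carries almost all of the weight.

## 5 Limitations and Future Work

Our results concern exact minimizers over Gaussian samplers on a fixed buffer. They suggest a mechanism for the observations in [1], but they do not cover neural flows or stochastic gradient training, and we report no numerical experiments. Errors are measured against the quadratic fit $Q$. They transfer to $\pi$ only when $q_0$ approximates $\pi$, as in Section 4. We do not determine the sharp error of $\log Z$ or of the relative basin masses. The exact error for $N/p\to\infty$ or $\sigma\gg\sqrt d$ is also open.

## 6 Conclusion

The RWTB minimizer can be accurate with far fewer than $\exp(D_2)$ samples, because least squares caps the influence of each point. Its error is set by the number of samples near the clipping threshold, and it can be small when the ESS is one. In a well-conditioned, weakly anharmonic basin, the weights cost a factor of order $\sqrt{D_2}$ relative to unweighted regression.

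## A Theoretical Details and Proofs

We use two published facts about a nonzero polynomial $f$ of degree at most $k$ under $\gamma$.

- Hypercontractivity [23]: $\|f\|_m\le(m-1)^{k/2}\|f\|$ for $m\ge2$.
- The Carbery–Wright inequality [24]: $\gamma(|f|\le t\|f\|)\le Ck\,t^{1/k}$.

Let $x=x(z)\in\mathbb R^p$ list the orthonormal Hermite polynomials $H_\alpha$ with $|\alpha|\le2$. We identify elements of $\mathcal P_2$ with their coefficient vectors. For matrices, $\|\cdot\|$ is the operator norm.

### A.1 Quadratic Features

**Lemma A.1.**

*i) For every matrix $K$, we have $x^\top Kx-\operatorname{tr}K=P+P'$, where $P\in\mathcal P_2$, $\deg P'\le4$, $\|P\|\lesssim\sqrt d\,\|K\|_F$ and $\|P'\|\lesssim\|K\|_F$.*

*ii) For every function $u$ and every $m\ge2$,*

$$\|\mathbb E[uxx^\top]\|+d^{-1/2}\|\mathbb E[uxx^\top]-(\mathbb Eu)I\|_F\le C_m\|u\|_{m/(m-1)}.$$

*iii) If $0\le u\le1$ and $\mathbb Eu\ge c$, then $\mathbb E[uf^2]\gtrsim\|f\|^2$ for polynomials $f$ of bounded degree.*

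*Proof.* The coefficient of $H_\nu$ in $x^\top Kx$ is $\sum_{\alpha,\alpha'}K_{\alpha\alpha'}\mathbb E[H_\alpha H_{\alpha'}H_\nu]$. For $\nu=0$, it equals $\operatorname{tr}K$. The triple products are bounded. They vanish unless $\nu\le\alpha+\alpha'$ coordinatewise and $\alpha=\alpha'$ off the support of $\nu$. In particular, each pair $(\alpha,\alpha')$ contributes to $O(1)$ indices $\nu$.

If $|\nu|\ge3$, one of $\alpha,\alpha'$ has degree two on the support of $\nu$. Both then vanish elsewhere, which leaves $O(1)$ pairs. If $|\nu|\in\{1,2\}$, their common part off the support has degree at most one, which leaves $O(d)$ pairs. Cauchy–Schwarz and summation over $\nu$ prove i).

For ii), apply Hölder's inequality and hypercontractivity to $\mathbb E[u\,(x^\top\theta)^2]$ and to $\mathbb E[u\,(x^\top Kx-\operatorname{tr}K)]$, using i). For iii), Carbery–Wright gives $\mathbb E[uf^2]\ge t^2\|f\|^2(\mathbb Eu-Ckt^{1/k})$, and we take $t$ to be a small constant. □

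It follows that $\Sigma:=\mathbb E[hxx^\top]$ satisfies $cI\preceq\Sigma\preceq I$. The normal equations for $f_h$ read

$$\mathbb E[h\xi x]=0,\qquad f_h-Q=\Sigma^{-1}\mathbb E[hUx]. \tag{9}$$

Hence $\|f_h-Q\|\lesssim\zeta$ and $\|\xi\|_m\le C'_m\zeta$. Also $\|\xi\|\ge\zeta$, because $Q$ is the orthogonal projection.

### A.2 Proof of Theorem 3.2

**Setup.** Rescale the weight and, separately, the response so that $\tau=\zeta=1$. Write $X\prec Y$ if, for all $\epsilon,D>0$, the probability that $|X|>d^\epsilon Y$ is at most $d^{-D}$ for large $d$. For a statement made on an event, the failure set is intersected with that event. All such bounds are uniform in the sample index and in $\lambda$ below.

By Lemma A.1 and the moment bounds, any matrix $K$ independent of $z_i$ satisfies

$$x_i^\top Kx_i-\operatorname{tr}K\prec\sqrt d\,\|K\|_F,\qquad |Kx_i|\prec\|K\|_F,\qquad\text{and also}\quad \xi_i\prec1. \tag{10}$$

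We add a ridge parameter $\lambda$ and remove it at the end. Set

$$L=d^{1/50},\qquad s=\frac{L}{\sqrt{Nv}},\qquad \lambda\in\Big[\frac1s,\frac3{s^2}\Big],\qquad \varepsilon=L^2d^{-1/4}+\frac{\lambda}{Nv}.$$

Since $N\asymp d^2$ and $v\gtrsim d^{-1/2}$,

$$s\lesssim Ld^{-3/4},\qquad \sqrt d\,s\lesssim\varepsilon\le4L^{-2},\qquad Ls\lesssim\varepsilon v. \tag{11}$$

Let $G=\sum_iw_ix_ix_i^\top$, which is almost surely invertible. Put $B=(G+\lambda I)^{-1}$ and $\delta=B\sum_iw_i\xi_ix_i$. Superscripts $(i)$ and $(ij)$ indicate deleted samples. Deleting one sample adds to $B$ a positive semidefinite matrix of rank one and norm at most $1/\lambda\le s$. Define

$$t_i=x_i^\top B^{(i)}x_i,\qquad \tilde w_i=\frac{w_i}{1+w_it_i},\qquad \ell_i=w_ix_i^\top Bx_i=\tilde w_it_i .$$

Until the last step, $\ell_i$ denotes this ridge leverage. Direct computation gives

$$\tilde w_i=\frac{h_i}{1+h_i(t_i-1)},\qquad 1-\ell_i=\frac{1-h_i}{1+h_i(t_i-1)},\qquad \sum_i\ell_i=p-\lambda\operatorname{tr}B. \tag{12}$$

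Finally, let $\Omega_\lambda=\{\|B\|_F\le s\}$.

**Lemma A.2.** *On $\Omega_\lambda$, we have $|t_i-1|+|\operatorname{tr}B-1|\prec\varepsilon$. Moreover, $\mathbb P(\Omega_{3/s^2})\to1$.*

*Proof.* The function $\psi(t)=N^{-1}\sum_iw_it/(1+w_it)$ is increasing. Hoeffding's inequality gives

$$\psi(1)=p/N+O_\prec(1/d),\qquad N^{-1}\sum_ih_i(1-h_i)=v+O_\prec(1/d).$$

The second estimate implies $\psi'\ge v/5$ on $[0,2]$. The average leverage lies between $\psi(\min_it_i)$ and $\psi(\max_it_i)$, so (12) yields

$$\min_it_i\le1+O_\prec(d^{-1/2}),\qquad \max_it_i\ge1-\frac{5\lambda\operatorname{tr}B}{Nv}-O_\prec(d^{-1/2}). \tag{13}$$

On $\Omega_\lambda$, (10) gives $t_i=\operatorname{tr}B+O_\prec(\sqrt d\,s)$. The first bound in (13) gives $\operatorname{tr}B\le1+O_\prec(\varepsilon)$, and the second then gives the matching lower bound.

Now let $\lambda=3/s^2$ and $T_i=\operatorname{tr}B^{(i)}$. Since $\|B^{(i)}\|_F^2\le T_i/\lambda$, (10) gives $t_i\ge T_i-o(1)\sqrt{T_i}$. Choosing $i$ to minimize $t_i$ shows that $\operatorname{tr}B\le T_i\le2$. Thus $\|B\|_F^2\le2/\lambda\le s^2$. □

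**Two regressions at once.** We treat $B$ and $\delta$ together by writing

$$\Theta=B\Big(V+\sum_iw_ix_i\rho_i^\top\Big),\qquad (\Theta,V,\rho)=(B/s,\ I/s,\ 0)\ \text{ or }\ (\delta,\ 0,\ \xi).$$

Let $S=1+\|\Theta\|_F^2$ and $e_i=\rho_i-\Theta^{(i)\top}x_i$. The Sherman–Morrison formula and the normal equations give

$$\Theta=\Theta^{(i)}+\tilde w_iB^{(i)}x_ie_i^\top,\qquad \sum_i\tilde w_ix_ie_i^\top=\lambda\Theta-V. \tag{14}$$

Suppose that $\|B^{(i)}\|_F\le4s$ and $\operatorname{tr}B^{(i)}\ge1/4$. Then (10) gives $\tilde w_i\le1/t_i\le5$, and

$$|e_i|\prec\sqrt{S^{(i)}},\qquad \operatorname{tr}(B^{(i)}-B)\prec s^2,\qquad \|\Theta-\Theta^{(i)}\|_F\prec s\sqrt{S^{(i)}}. \tag{15}$$

The same bounds hold when another sample has already been deleted.

Call $F(z;B,\Theta)$ *admissible* if it equals $u(z)\langle a_1,a_2\rangle$ or $u(z)\langle a_1,a_2\rangle\,x^\top Bx$. Here $u$ is deterministic with $|u|\le1$, and each $a_j$ is either $\rho(z)$ or $\Theta^\top K_jx$ for a deterministic $K_j$ with $\|K_j\|\prec1$. Write $\bar F(B,\Theta)$ for the integral of $F$ in $z$. Below, expectations of expressions in $x$ likewise hold $B$ and $\Theta$ fixed.

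**Lemma A.3 (Averaging).** *Let $F$ be admissible. On $\Omega_\lambda$, outside an event of probability $1/L$,*

$$\frac1N\sum_iF(z_i;B^{(i)},\Theta^{(i)})=\bar F(B,\Theta)+O_\prec(\varepsilon vS).$$

*Proof.* By scaling, assume $\|K_j\|\le1$. Choose fixed Lipschitz functions $\chi_1,\chi_2:[0,\infty)\to[0,1]$ that equal one on $[0,2]$ and $[1/2,2]$, respectively, and vanish outside $[0,3]$ and $[1/4,3]$. Put

$$\tilde F=\chi_1(\|B\|_F/s)\,\chi_2(\operatorname{tr}B)\,F/S .$$

Its $L^2$ norm in $z$ is uniformly bounded. Let $D_i$ be $\tilde F(z_i;B^{(i)},\Theta^{(i)})$ minus its mean over $z_i$. Define $D_{ij}$ in the same way from $\tilde F(z_i;B^{(ij)},\Theta^{(ij)})$.

We claim that $\mathbb E(D_1-D_{12})^2\prec s^2$. If the cutoff vanishes at both $B^{(1)}$ and $B^{(12)}$, the difference is zero. Otherwise $\|B^{(12)}\|_F\le4s$ and $1/4\le\operatorname{tr}B^{(12)}\le4$, so (15) applies to the insertion of sample 2. This insertion changes the cutoff by $O_\prec(s)$ and multiplies $S$ by $1+O_\prec(s)$. Both pairs $(B,\Theta)$ are independent of $z_1$, so by hypercontractivity it changes $F$ by $O_\prec(sS)$ in $L^2(z_1)$. The uniform $L^2$ bound handles the exceptional event, and the claim follows.

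Now $D_{12}$ does not depend on $z_2$, while $D_2$ and $D_{21}$ are centered in $z_2$. The same holds with the indices exchanged. Therefore

$$\mathbb E[D_1D_2]=\mathbb E[(D_1-D_{12})(D_2-D_{21})]\prec s^2 .$$

Since $1/N\le s^2$, Chebyshev's inequality gives $|N^{-1}\sum_iD_i|\le Ls$ outside an event of probability $1/L$.

On $\Omega_\lambda$, Lemma A.2 shows that the cutoff equals one at every $B^{(i)}$. By (15), $S^{(i)}=S(1+O_\prec(s))$ and $\bar F(B^{(i)},\Theta^{(i)})=\bar F(B,\Theta)+O_\prec(sS)$. Each summand $F$ is $O_\prec(S)$. Multiplying by $S$ and using $Ls\lesssim\varepsilon v$ finishes the proof. □

For each $\lambda$ we apply Lemma A.3 a bounded number of times. The estimates that follow hold on $\Omega_\lambda$, outside an event of probability $O(1/L)$.

**Lemma A.4 (Delocalization).** *If $M$ is deterministic with $\|M\|\prec1$ and $\|M\|_F\prec\sqrt d$, then $\operatorname{tr}(\Theta^\top M\Theta)\prec\varepsilon S$.*

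*Proof.* Put $K=M\Sigma^{-1}$. Multiply the second identity in (14) by $\Theta^\top K/N$ and take the trace:

$$\frac1N\sum_i\tilde w_i\langle e_i,\Theta^\top Kx_i\rangle=\frac1N\operatorname{tr}\big(\Theta^\top K(\lambda\Theta-V)\big). \tag{16}$$

The right side is $O_\prec\big(\lambda S/N+\sqrt{dS}/(Ns)\big)=O_\prec(\varepsilon S)$. On the left, (14) gives

$$\Theta^\top Kx_i=\Theta^{(i)\top}Kx_i+\tilde w_i\,(x_i^\top B^{(i)}Kx_i)\,e_i .$$

By (10),

$$x_i^\top B^{(i)}Kx_i\prec s\|K\|_F+\sqrt d\,s\|K\|\prec\varepsilon .$$

Also $\tilde w_i=h_i+O_\prec(\varepsilon)$, by (12) and Lemma A.2. Lemma A.3 and (9) now show that, up to $O_\prec(\varepsilon S)$, the left side of (16) equals

$$\mathbb E\big[h\langle\rho-\Theta^\top x,\Theta^\top Kx\rangle\big]=-\operatorname{tr}(\Theta^\top M\Theta).\qquad\square$$

**The energy identity.** Identity (16) also holds with $K=I$. Since $\Theta^\top x_i=\rho_i-(1-\ell_i)e_i$, it becomes

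$$\frac1N\sum_i\tilde w_i(1-\ell_i)|e_i|^2=\frac1N\sum_i\tilde w_i\langle e_i,\rho_i\rangle+\frac{\operatorname{tr}(\Theta^\top V)-\lambda\|\Theta\|_F^2}{N}. \tag{17}$$

Write $u=h(1-h)$. By (12), $\tilde w_i(1-\ell_i)=u_i(1+O_\prec(\varepsilon))$. This error is relative, which is what allows $v$ to tend to zero.

For every $m$, we have $\|u\|_{m/(m-1)}\le v^{1-1/m}$. By Lemma A.1 ii), the matrix $v^{-1}\mathbb E[uxx^\top]-I$ therefore satisfies the hypotheses of Lemma A.4. By Hölder's inequality, so does $nn^\top$ for $n=v^{-1}\mathbb E[u\xi x]$, and $\mathbb E[u\xi^2]\prec v$. Apply Lemma A.3 to $u|\rho-\Theta^\top x|^2$, and apply Lemma A.4 with these two matrices to the quadratic and cross terms. This gives

$$\text{left side of (17)}=\mathbb E[u|\rho|^2]+v\|\Theta\|_F^2+O_\prec(\sqrt\varepsilon\,vS). \tag{18}$$

**Lowering the ridge.** Take $\Theta=B/s$. On $\Omega_\lambda$ we have $S\le2$, and the right side of (17) is at most $\operatorname{tr}B/(Ns^2)\le2v/L^2$. By (18) and (11), $\|B\|_F^2/s^2\prec1/L$. Thus $\Omega_\lambda$ implies the stronger bound

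$$\|B\|_F\le sL^{-1/4}. \tag{19}$$

Decreasing $\lambda$ by a factor of at most two at most doubles $\|B\|_F$. So (19) implies $\Omega_{\lambda'}$ for $\lambda'\in[\lambda/2,\lambda]$. Starting from $\lambda=3/s^2$ by Lemma A.2, we reach $\lambda=1/s$ in $O(\log d)$ steps. The total failure probability is $o(1)+O(L^{-1}\log d)=o(1)$.

**Evaluating the error.** Now fix $\lambda=1/s$ and $\Theta=\delta$, so that $\varepsilon\asymp L^2d^{-1/4}$. In (17), the ridge term is $O(\varepsilon vS)$, and

$$\frac1N\sum_i\tilde w_i\xi_i^2=\mathbb E[h\xi^2]+O_\prec(\varepsilon+\varepsilon vS).$$

For the remaining term, expand $\tilde w_i=h_i-h_i^2(t_i-1)+O_\prec(\varepsilon^2)$. Lemma A.3 and (9) give

$$\frac1N\sum_i\tilde w_i\xi_i\,x_i^\top\delta^{(i)}=-\mathbb E\big[h^2\xi\,(x^\top\delta)(x^\top Bx-1)\big]+O_\prec(\varepsilon^2\sqrt S+\varepsilon vS). \tag{20}$$

By Lemmas A.1 and A.2, $x^\top Bx-1=\theta^\top x+P'$ with $|\theta|\prec\varepsilon$ and $\|P'\|\lesssim s$. The term $P'$ contributes $O(s\sqrt S)$ to the expectation in (20).

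For the term $\theta^\top x$, write $\mathbb E[h^2\xi xx^\top]=m_0I+M$ with $m_0=\mathbb E[h^2\xi]$. The constant function is a feature, so (9) gives $m_0=-\mathbb E[u\xi]\prec v$. Lemma A.1 ii) gives $\|M\|\lesssim1$ and $\|M\|_F\lesssim\sqrt d$. Lemma A.4, applied to $M^2$, then gives $|M\delta|\prec\sqrt{\varepsilon S}$. Hence (20) is $O_\prec(\varepsilon^{3/2}\sqrt S+\varepsilon vS)$.

Combine these estimates with (17) and (18), and use $\sqrt S\lesssim d^{1/4}(1+vS)$. We obtain

$$v|\delta|^2=\mathbb E[h\xi^2]-\mathbb E[u\xi^2]+O_\prec\big(L^3d^{-1/8}(1+v|\delta|^2)\big).$$

Since $h-u=h^2$ and $L^3d^{-1/8}$ is a negative power of $d$, this shows that $v|\delta|^2=\mathbb E[h^2\xi^2]+o_{\mathbb P}(1)$. Lemma A.4 with $M=gg^\top$ gives $v\langle\delta,g\rangle^2=o_{\mathbb P}(1)$.

**Removing the ridge.** The coefficient vector of $\hat f-f_h$ is $\delta_0=G^{-1}\sum_iw_i\xi_ix_i$. We have $\delta=\delta_0-\lambda B\delta_0$, and $\lambda\|B\|\le L^{-1/4}$ by (19). This proves (4) and i).

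By (15) and (19), $\lambda\|B^{(i)}\|=o(1)$ uniformly in $i$. Hence $B^{(i)}\preceq(G^{(i)})^{-1}\preceq(1+o(1))B^{(i)}$. So $t_i=1+o(1)$ uniformly at $\lambda=0$ as well. Formula (12) at $\lambda=0$, together with $N^{-1}\sum_iu_i=v+O_\prec(1/d)$, proves ii). □

### A.3 Proof of Theorem 3.3

By Theorem 3.2, it suffices to show that $v\gtrsim1/(1+\sigma)$. Write $h=\varsigma(y-t)$, where $\varsigma$ is the logistic function and $t=-\log\tau$. Since $\mathbb Eh$ stays away from $0$ and $1$, there are constants $c_0,C_0>0$ such that each of the events $\{y-t\ge-C_0\}$ and $\{y-t\le C_0\}$ has probability at least $c_0$.

Take independent $z,z'\sim\gamma$ and set $Y(r)=y(z\cos r+z'\sin r)-t$. With probability at least $c_0^2$, we have $Y(0)\ge-C_0$ and $Y(\pi/2)\le C_0$. On this event, $Y$ visits $[-C_0,C_0]$.

Let $k$ be the degree of $y$. The derivative $Y'$ is a trigonometric polynomial of degree at most $k$, and $\mathbb EY'(r)^2=\mathbb E|\nabla y|^2\le k\sigma^2$. The squared supremum of such a polynomial is at most $2k+1$ times its mean square over the circle. Markov's inequality gives $\sup|Y'|\le C\sigma$ outside an event of probability $c_0^2/2$.

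Thus, with probability at least $c_0^2/2$, the path spends time at least $c/(1+\sigma)$ in $[-C_0-1,C_0+1]$ during one period. On that interval, $\varsigma'=\varsigma(1-\varsigma)$ is bounded below. Each $z\cos r+z'\sin r$ has law $\gamma$, so averaging over $r$ gives $v\gtrsim1/(1+\sigma)$. □

### A.4 Proof of Theorem 3.4

**Computing $v$.** Here $\zeta\to0$ and $\sigma^2=\frac12\sum_j\mu_j^2+O(1)=O(d)$. After diagonalizing $A$, the polynomial $Q-\mathbb EQ$ is a sum of independent quadratic terms with bounded coefficients. Hence $X=(Q-\mathbb EQ)/\sigma$ converges in law to $\mathcal N(0,1)$.

Let $|\mu_j|\le C_0$. By concavity of the logarithm and Bernoulli's inequality, the characteristic function of $X$ satisfies, for large $d$,

$$|\mathbb Ee^{irX}|\le\prod_j\Big(1+\frac{r^2\mu_j^2}{\sigma^2}\Big)^{-1/4}\le\Big(1+\frac{C_0^2r^2}{\sigma^2}\Big)^{-\sigma^2/(4C_0^2)}\le\frac1{1+r^2/4}.$$

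Fourier inversion shows that the density of $X$ converges uniformly to $\varphi$. The equation $\mathbb E\varsigma(y-t)=p/N$ then forces $(t-\mathbb EQ)/\sigma\to u_a$.

The function $\log\varsigma'$ is 1-Lipschitz, and $\gamma(|U|>\sqrt\zeta)\lesssim\zeta^3=o(1/\sigma)$. Since $\int\varsigma'=1$,

$$v=(1+o(1))\,\mathbb E\varsigma'(Q-t)+o(1/\sigma)=(1+o(1))\,\varphi(u_a)/\sigma .$$

Lemma A.1 iii), applied to $h^2$ and $\xi$, gives $\mathbb E[h^2\xi^2]\asymp\zeta^2$. The bias $\|f_h-Q\|\lesssim\zeta$ is negligible compared with $\sqrt\sigma\,\zeta$. So (4) proves (6).

**Passing to the sampler.** Put $\Delta=\hat f-Q$. Theorem 3.2 i) with $g=1$ shows that $\operatorname{Var}_\gamma\Delta\asymp\sigma\zeta^2$ with probability tending to one. For a quadratic $\Delta$,

$$\operatorname{Var}_{\mathcal N(m,\Gamma)}\Delta=\tfrac12\|\Gamma^{1/2}\nabla^2\Delta\,\Gamma^{1/2}\|_F^2+|\Gamma^{1/2}\nabla\Delta(m)|^2. \tag{21}$$

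In particular, $\|\nabla^2\Delta\|_F+|\nabla\Delta(0)|\to0$. For $0\le r\le1$, the measures $q_r\propto q_0e^{r\Delta}$ are therefore proper Gaussians, with $q_1=\hat q$. Their means are bounded, and their covariance eigenvalues are bounded above and below.

By (21), the function $\Lambda(r)=\log\mathbb E_{q_0}e^{r\Delta}$ satisfies $\Lambda''(r)=\operatorname{Var}_{q_r}\Delta\asymp\operatorname{Var}_\gamma\Delta$. Now (7) follows from

$$\mathrm{KL}(q_0\|\hat q)=\int_0^1(1-r)\Lambda''(r)\,dr,\qquad -\log\int\sqrt{q_0\hat q}=\frac12\int_0^1\min(r,1-r)\Lambda''(r)\,dr .$$

For $w\equiv1$, we have $h=p/N$ and $f_h=Q$. Then (4) gives $\|\Delta\|^2\sim a\zeta^2/(1-a)$ in probability, and the same argument applies. □

### A.5 Proof of Proposition 3.5

Subtract $Q$, so that the response vector is $\mathbf U=(U(z_i))_{i\le N}$. Rank the samples by weight, breaking ties with independent uniform variables. Let $X$ be the matrix with rows $x_i^\top$, and let $X_1$ consist of the $p$ heaviest rows, in random order.

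Condition on the sample of rank $p+1$. The $p$ heavier samples are then independent draws from the original law, restricted to a set of some probability $m$. Except with probability $\eta$, we have $m\ge\eta/N$. By Carbery–Wright, a given row of $X_1$ lies within distance $t$ of the span of the other rows with probability at most $C\sqrt t/m$. Take $t=c(\eta/N)^4$ and apply a union bound. Since $\|X_1^{-1}\|_F^2$ is the sum of the inverse squares of these distances, $\|X_1^{-1}\|\le C(N/\eta)^{9/2}$ except with total probability $2\eta$.

Let $\theta_0$ interpolate the $p$ heaviest responses, let $\hat\theta$ be the coefficient vector of $\hat f-Q$, and let $w_*$ be the $p$-th largest weight. Comparing the losses of $\hat\theta$ and $\theta_0$ gives

$$w_*|X_1(\hat\theta-\theta_0)|^2\le w_*|\mathbf U-X\theta_0|^2 .$$

Therefore $|\hat\theta|\le\|X_1^{-1}\|\big(2+\|X\|\,\|X_1^{-1}\|\big)|\mathbf U|$. By Markov's inequality, $|\mathbf U|\le\zeta\sqrt{N/\eta}$ and $\|X\|\le N/\sqrt\eta$, each except with probability $\eta$. Combining these bounds proves the proposition. □
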